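# Robust Logistic Regression and Classification with Fewer Samples than Features: The Exact Cost of Adaptive Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression and classification when $n$ authentic samples in $\mathbb R^p$ are joined by outliers that form a fraction $\varepsilon$ of the data. Consider two Gaussian classes $\mathcal N(\pm\Delta\beta,I)$ with $\|\beta\|=1$, $\Delta\to\infty$ and $\Delta^4\log p=o(p)$, where $\Delta^2$ is known to within 1. For fixed $\varepsilon\in(0,1/2)$, we show that order $p/\Delta^4$ samples suffice if the outliers are independent of the authentic samples, as is the case for clean data. If the outliers may depend on those samples, then no learning rule beats random guessing when $n\to\infty$ and $n\Delta^2/p$ tends to a limit below $\varepsilon$. For $\varepsilon\le0.29$ this threshold is sharp, and a polynomial-time algorithm has vanishing error above it.

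For $\log p\ll n\ll p$, $\varepsilon\le0.16$, $\Delta$ bounded below and $n\Delta^2/p$ bounded above, we also find the best achievable correlation with $\beta$. This result covers logistic regression with isotropic Gaussian covariates. Finally, for $1\ll n\ll p$ and $\varepsilon\le0.1$, the minimax error of Gaussian mean estimation with adaptively added outliers is $(1+\sqrt\varepsilon+o(1))\sqrt{p/n}$.

## 1 Introduction

Logistic regression (LR) is often trained with more features than samples, and on data from untrusted sources. Feng, Xu, Mannor and Yan [12] asked how many arbitrary outliers it can withstand. They proposed maximizing a trimmed correlation between labels and covariates. With $\lambda$ outliers per authentic sample, their error bound has a term proportional to $\lambda$ and a term proportional to $(4+\lambda+5\sqrt\lambda)\sqrt{p/n}$.

The contribution $\sqrt{\lambda p/n}$ disappears in any statement made up to constant factors, because it is smaller than the sampling error $\sqrt{p/n}$. However, the two errors act differently. Sampling error points in a random direction, and a classifier can be accurate even when this error is much longer than the signal. The error due to outliers can point straight against the signal.

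In this work we show that no procedure can remove an error of this kind, and we compute its size. The adversary can make the contaminated data *exactly* distributed as a larger clean sample, on average over the unknown parameter. It controls only how the added samples are correlated with the part of the parameter that the authentic samples leave undetermined. We obtain three results.

1. **Regression.** For $n\ll p$, we determine the optimal correlation with the true parameter under the conditions in the abstract. In the models of [12] with Gaussian design, it is asymptotically $(\eta\sqrt{n/p}-\sqrt\varepsilon)_+$, where $\eta=\mathbb E\,y\langle\beta,x\rangle$.
2. **Classification.** For two Gaussian classes, adaptive outliers raise the sample complexity from order $p/\Delta^4$ to $\varepsilon p/\Delta^2$, with the constant exact for $\varepsilon\le0.29$. The lower bound covers nonlinear classifiers and unlimited computation. The gap can be as large as $\log^2p$ against $\sqrt p\log p$.
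3. **Mean estimation.** For $n\ll p$ and $\varepsilon\le0.1$, adaptive outliers multiply the minimax error by $1+\sqrt\varepsilon$.

## 2 Related Works

Under Huber contamination, the minimax rate for a Gaussian mean is $\sqrt{p/n}+\varepsilon$ [8]. Efficient high-dimensional estimators began with [10, 15] and have been developed for halfspaces [11], generalized linear models [16] and single-index models [9]. These guarantees hold up to constant or logarithmic factors and are aimed at $n\gtrsim p$. Blanc [2] obtains exact optimal classification errors when samples are plentiful. The order $\sqrt{\varepsilon p/n}$ appears in [13] as a lower bound on how far an accurate estimator can be moved. That does not by itself show that its error increases.

For two Gaussian classes, the sample size $p/\Delta^4$ is familiar from work on benign overfitting [6, 7], and [7] allows a constant rate of label noise. Schmidt et al. [17] showed in this model that robustness to perturbations of the *test point* requires more data. Our test point is clean.

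Canonne et al. [5] proved a polynomial separation between adaptive and oblivious contamination for Gaussian mean *testing*. This is the closest earlier work. Reductions between the two kinds of adversary [3, 4] lose a polynomial in the sample size and in the logarithm of the domain size. Our separation exhibits a polynomial loss in the dimension in a standard learning problem.

Several tools are borrowed. Gram matrices are filtered in [5]. Deleting an index according to the squared entries of an extreme eigenvector comes from [1]. Lower bounds that match Fourier transforms near the origin are standard in deconvolution; see [14].

## 3 Robust Logistic Regression

### 3.1 Problem Setup

There are $n$ independent authentic samples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, generated from an unknown unit vector $\beta$ by one of two models.

**Model A (isotropic design).** Here $x\sim\mathcal N(0,I)$ and $\mathbb P\{y=1\mid x\}=F(\langle\beta,x\rangle)$, where $F(t)+F(-t)=1$. This includes the noisy logistic link and the noisy sign link of [12].

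**Model B (two Gaussian classes).** Here $y$ is uniform and $x\mid y\sim\mathcal N(y\Delta\beta,I)$. This is an LR model, since $\mathbb P\{y=1\mid x\}=1/(1+e^{-2\Delta\langle\beta,x\rangle})$.

In both models $z_i=y_ix_i$ is independent of $y_i$, and
$$z_i=t_i\beta+g_i,\qquad g_i\sim\mathcal N(0,I-\beta\beta^\top),$$
with $t_i$ independent of $g_i$. We write $\Delta=\mathbb Et_i$ and assume $\Delta>0$. The centered margins $\tilde t_i=t_i-\Delta$ are sub-Gaussian with an absolute constant. In Model A, $\Delta=\eta\le1$.

An adversary who knows the model and $\beta$ adds $n_1$ samples and reorders the data. It does not see the learner's random choices. It is *adaptive* if the added samples may depend on the authentic ones. It is *oblivious* if they are independent of the authentic ones, although they may depend on each other. Put
$$N=n+n_1,\qquad \varepsilon=\frac{n_1}{N},\qquad \lambda=\frac{n_1}{n},\qquad a=\frac{n\Delta^2}{p}.$$
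In this section $p\to\infty$ and
$$\log p=o(n),\quad n=o(p),\quad \liminf\Delta>0,\quad a=O(1),\quad \limsup\varepsilon<\tfrac12. \tag{1}$$

### 3.2 The Algorithm

The algorithm maximizes the correlation $\sum_i y_i\langle x_i,\hat\beta\rangle$ over a trimmed sample. Trimming is based on the inner products between samples.

It takes a number $\hat\Delta\ge0$ with $|\hat\Delta^2-\Delta^2|\le1$. In Model A we can take $\hat\Delta=0$, so the link need not be known. For a large absolute constant $C_0$, let
$$\rho=C_0\sqrt{\Big(1+\frac{N\hat\Delta^2}{p}\Big)\frac Np},\qquad H_{ij}=\frac{\langle z_i,z_j\rangle-\hat\Delta^2}{p}-\mathbf 1\{i=j\}.$$
Write $H_A$ for the principal submatrix indexed by $A$. All matrix norms are operator norms.

> **Algorithm 1** (Gram trimming, with threshold $\tau$)
>
> 1. Set $A=\{1,\dots,N\}$.
> 2. While $\|H_A\|>\tau$, take a unit eigenvector $v$ of $H_A$ whose eigenvalue has largest absolute value. Delete one index from $A$, choosing $i$ with probability $v_i^2$.
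> 3. Output $\hat\beta=\sum_{i\in A}z_i\big/\|\sum_{i\in A}z_i\|$.

This requires one Gram matrix and at most $N$ eigenvector computations.

### 3.3 Performance Guarantee

Define
$$R(a,\varepsilon)=\frac{\sqrt{a(1+a-\varepsilon)}-\sqrt\varepsilon}{1+a}.$$
Since $a(1+a-\varepsilon)-\varepsilon=(a-\varepsilon)(1+a)$, the sign of $R$ is the sign of $a-\varepsilon$. Equivalently,
$$R=\cos(\theta+\omega),\qquad \cos\theta=\sqrt{\frac a{1+a}},\qquad \sin\omega=\sqrt{\frac\varepsilon{1+a}}, \tag{2}$$
with $\theta,\omega\in[0,\pi/2]$.

**Theorem 1.** *Assume (1), in either model. Run Algorithm 1 with $\tau=\rho/\xi$, where $\xi=\max\{\rho,(\log p)/N\}^{1/4}$. Against every adaptive adversary, with probability $1-O(1/p)$,*
$$\langle\hat\beta,\beta\rangle\ge\min_{0\le k\le n_1}R\Big(\frac{(n-k)\Delta^2}{p},\frac{n_1-k}{N-2k}\Big)-o(\sqrt a+\sqrt\varepsilon).$$
*If $\varepsilon\le0.16$, the minimum equals $R(a,\varepsilon)$.*

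**Theorem 2.** *Assume (1), in either model, and let $\beta$ be uniform on the sphere. There is an adaptive adversary for which the data have exactly the law of $N$ authentic samples, and every estimator with $\|\hat\beta\|\le1$ satisfies*
$$\mathbb E\langle\hat\beta,\beta\rangle\le R(a,\varepsilon)_++o(\sqrt a).$$

Using Algorithm 1 when $a>\varepsilon$, and a random unit vector otherwise, gives the following corollary.

**Corollary 1.** *Assume (1) and $\varepsilon\le0.16$. Then*
$$\sup_{\hat\beta}\ \inf_{\beta,\ \text{adaptive adversary}}\mathbb E\langle\hat\beta,\beta\rangle=R(a,\varepsilon)_++o(\sqrt a).$$
*In Model A this equals $(\eta\sqrt{n/p}-\sqrt\varepsilon)_++o(\sqrt{n/p})$.*

**Remark 1.** In (2), $\theta$ is the angular error of the clean estimator. Adding $n_1$ honest samples would turn that estimator through the angle $\omega$. The adversary makes the same turn, directly away from $\beta$.

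**Remark 2.** In Model A with $n\ll p$, even the clean correlation is small. About $\eta^2n^2/p$ outliers, a vanishing fraction of the data, erase it to leading order. In Model B with $\Delta\to\infty$, both $a$ and $\varepsilon$ can be constants.

## 4 Robust Binary Classification

We now consider Model B. The risk of a classifier is its probability of error on a fresh authentic sample. For $\operatorname{sign}\langle\hat\beta,x\rangle$ the risk is $\Phi(-\Delta\langle\hat\beta,\beta\rangle)$, where $\Phi$ is the normal distribution function. Let
$$a^*(\varepsilon)=\begin{cases}\varepsilon,&\varepsilon\le1-1/\sqrt2\approx0.293,\\[2pt] (3-2\sqrt2)\dfrac{1-\varepsilon}{1-2\varepsilon},&1-1/\sqrt2<\varepsilon<1/2.\end{cases}$$

**Theorem 3 (Adaptive outliers).** *Let $n,p\to\infty$ and $n_1/N\to\varepsilon\in(0,1/2)$. Suppose that $\hat\Delta\ge1$, $\hat\Delta^4\log p=o(p)$ and $n\hat\Delta^2/p\to a_0\in[0,\infty)$.*

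*(i) If $a_0<\varepsilon$, then for every learning rule there are $\beta$, $\Delta$ with $|\Delta^2-\hat\Delta^2|\le1$, and an adaptive adversary, for which the expected risk is at least $1/2-o(1)$.*

*(ii) If $a_0>a^*(\varepsilon)$ and $\hat\Delta\to\infty$, then the risk of Algorithm 1, with the threshold of Theorem 1, tends to zero in probability. This holds uniformly over such $\beta$, $\Delta$ and adversaries.*

**Theorem 4 (Oblivious outliers).** *Fix $\varepsilon<1/2$ and suppose $n_1/N\le\varepsilon$. There are $c,C>0$, depending only on $\varepsilon$, such that the following holds for $Cp/\Delta^4\le n\le p/\Delta^2$. Against every oblivious adversary, Algorithm 1 with $\tau=6\rho/(1-2\varepsilon)$ has risk at most $\Phi(-c\Delta^2\sqrt{n/p})$, with probability at least $1-Ce^{-cn}$.*

**Remark 3.** Take $\hat\Delta^4=p/\log^2p$ and any fixed $\varepsilon\in(0,1/2)$. Against oblivious outliers, $O(\log^2p)$ samples give risk $0.01$. Against adaptive outliers, $0.99\,\varepsilon\sqrt p\log p$ samples give no asymptotic advantage over guessing.

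**Remark 4.** Part (i) needs an upper bound on $\Delta$, and ours is within a logarithm of the best possible. If $\Delta^4/p\to\infty$, each authentic vote $\operatorname{sign}\langle z_i,x\rangle$ is correct with probability tending to one. Majority voting then succeeds for every $n$ and every fixed $\varepsilon<1/2$.

## 5 Robust Estimation of the Class Mean

Now let the authentic samples be $z_i\sim\mathcal N(\mu,I)$, with no information about $\mu$. The *centered* version of Algorithm 1 takes $\hat\Delta=0$ and $\tau=50\rho$. It replaces $H_A$ by $\Pi H_A\Pi$, where $\Pi$ projects onto the vectors in $\mathbb R^A$ with zero sum. It outputs the mean $\hat\mu$ of the retained samples.

**Theorem 5.** *Let $n,p\to\infty$ and $n_1/N\to\varepsilon\in(0,1/2)$.*

*(i) For every estimator there are $\mu$ and an adaptive adversary such that, with probability tending to one,*
$$\|\hat\mu-\mu\|\ge(1+\sqrt\varepsilon-o(1))\sqrt{p/n}.$$

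*(ii) If $n=o(p)$ and $\varepsilon\le0.1$, then for every $\mu$ and every adaptive adversary the centered algorithm satisfies, with probability tending to one,*
$$\|\hat\mu-\mu\|\le(1+\sqrt\varepsilon+o(1))\sqrt{p/n}.$$

## 6 Conclusions

When features outnumber samples, adaptive outliers cause an unavoidable loss governed by $\sqrt\varepsilon$. For two Gaussian classes, this loss changes the order of the sample complexity.

Our bounds match only for $n=o(p)$ and in the stated ranges of $\varepsilon$. For $\varepsilon>1-1/\sqrt2$, we locate the classification threshold only between $\varepsilon$ and $a^*(\varepsilon)$. We have not determined the exact error when $n$ is proportional to $p$.

---

# Supplementary Material

## 7 Technical lemmas for proving Theorem 1

Throughout the proofs,
$$\gamma=\Delta^2/p,\qquad u_i=z_i/\sqrt p,\qquad s(B)=\sum_{i\in B}u_i.$$
The authentic and outlying indices are $\mathcal I$ and $\mathcal O$. Their retained parts are $\mathcal I'$ and $\mathcal O'$, of sizes $n'$ and $n_1'$. We put $N'=n'+n_1'$, $a'=\gamma n'$ and $\varepsilon'=n_1'/N'$.

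We use the following fact [18, Corollary 5.35]. For $k\le d$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+r$ of $\sqrt d$, with probability at least $1-2e^{-r^2/2}$.

**Lemma S.1.** *Let $N\le p$, and let $G=(\langle u_i,u_j\rangle)$ be the Gram matrix of at most $N$ authentic samples. With probability at least $1-Ce^{-N}$,*
$$\|\tilde t\|\le C\sqrt N\qquad\text{and}\qquad\|G-I-\gamma\mathbf 1\mathbf 1^\top\|\le\rho/2.$$

*Proof.* The first bound is Bernstein's inequality for the variables $\tilde t_i^2$. Next, $pG=tt^\top+W$, where $W$ is the Gram matrix of standard Gaussian vectors in dimension $p-1$. The fact above gives $\|W/p-I\|\le C\sqrt{N/p}$. Also,
$$\|tt^\top-\Delta^2\mathbf 1\mathbf 1^\top\|\le2\Delta\sqrt N\|\tilde t\|+\|\tilde t\|^2\le CN(\Delta+1).$$
The claim follows for large $C_0$, because $1+N\Delta^2/p\le2(1+N\hat\Delta^2/p)$. ∎

**Lemma S.2.** *Let $M$ be symmetric, with $|w^\top Mw|\le\rho\|w\|^2$ for all $w$ in a subspace $L$. Suppose $\|M\|\ge\rho/\xi$, where $\xi\le1/2$. If $v$ is a unit eigenvector whose eigenvalue has absolute value $\|M\|$, then $\|P_Lv\|^2\le1/2+\xi$.*

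*Proof.* Replacing $M$ by $-M$ if necessary, assume $Mv=\|M\|v$. Put $v_1=P_Lv$, $v_2=v-v_1$ and $v'=v_1-v_2$. Since $v'$ is a unit vector,
$$2\|M\|\ge v^\top Mv-v'^\top Mv'=4v_1^\top M(v-v_1)\ge4(\|M\|-\rho)\|v_1\|^2.$$
Hence $\|v_1\|^2\le1/(2(1-\xi))\le1/2+\xi$. ∎

**Lemma S.3.** *Let $N\le p$ and $\tau=\rho/\xi$, with $\xi\le1/2$. Let $k$ be the number of outliers deleted by Algorithm 1. With probability at least $1-Ce^{-N}-e^{-\xi^2N/2}$, the retained set $A$ and its Gram matrix $G_A$ satisfy*
$$n'\ge n-k-3\xi N,\qquad \|G_A-I-\gamma\mathbf 1\mathbf 1^\top\|\le2\tau. \tag{S.1}$$

*Proof.* Replacing $\Delta$ by $\hat\Delta$ changes the matrix by at most $N/p\le\rho/2$ in norm. The second claim therefore follows from the stopping rule.

On the event of Lemma S.1, $\|H_{\mathcal I}\|\le\rho$. Apply Lemma S.2 to the vectors supported on $\mathcal I\cap A$. It shows that each deletion removes an authentic sample with conditional probability at most $1/2+\xi$.

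Count such a deletion as $+1$ and the deletion of an outlier as $-1$. There are at most $N$ steps, each with conditional mean at most $2\xi$. By the Azuma–Hoeffding inequality, their sum exceeds $3\xi N$ with probability at most $e^{-\xi^2N/2}$. ∎

## 8 Proof of Theorem 1

*Proof.* We have $\xi\to0$, $\tau\to0$ and $\xi^2N/\log p\to\infty$. Thus (S.1) holds with probability $1-O(1/p)$. Since $\limsup\varepsilon<1/2$, it gives $n'\ge(1-o(1))(n-k)\ge cN$.

Let $\theta'$ be the angle between $s(\mathcal I')$ and $\beta$. With probability $1-O(1/p)$,
$$\Big|\sum_{i\in\mathcal I'}\tilde t_i\Big|\le\Big|\sum_{i\in\mathcal I}\tilde t_i\Big|+\sqrt{n-n'}\,\|\tilde t\|\le C\sqrt{N(\log p+n_1+\xi N)}.$$
Also, $\|s(\mathcal I')\|^2=n'(1+a')(1+O(\tau))$. Therefore
$$\cos\theta'=\sqrt{\frac{a'}{1+a'}}+o(\sqrt a+\sqrt\varepsilon). \tag{S.2}$$
Here we used $n_1/p=\varepsilon N/p$ and $n/p=O(a)$.

Let $\omega'$ be the angle between $s(A)$ and $s(\mathcal I')$. It is acute, because their inner product is at least $n'-2\tau N>0$. If $G_A$ were exactly $I+\gamma\mathbf 1\mathbf 1^\top$, we would have
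$$\sin^2\omega'=1-\frac{n'(1+\gamma N')}{N'(1+a')}=\frac{\varepsilon'}{1+a'}.$$
By (S.1), the quadratic forms of these two matrices agree within a factor $1\pm2\tau$. Since $\sin^2\omega'=\min_r\|s(A)-rs(\mathcal I')\|^2/\|s(A)\|^2$, we obtain
$$\sin\omega'=(1+O(\tau))\sqrt{\frac{\varepsilon'}{1+a'}}. \tag{S.3}$$

The angle between $\hat\beta$ and $\beta$ is at most $\theta'+\omega'$. The right sides of (S.2) and (S.3) stay away from $\pm1$, and $\varepsilon'=O(\varepsilon)$. Hence
$$\langle\hat\beta,\beta\rangle\ge R(a',\varepsilon')-o(\sqrt a+\sqrt\varepsilon).$$
By (2), $R(a',\varepsilon')$ increases with $n'$ when $n_1'$ is fixed. Changing $n'$ by a factor $1-o(1)$ changes it by $o(\sqrt a+\sqrt\varepsilon)$. This proves the first claim.

For the second claim, treat $k$ as real and put $\ell=-\log(n-k)$. Let $a,\varepsilon$ now denote the two arguments of $R$ in the theorem. Then
$$\frac{da}{d\ell}=-a,\qquad \frac{d\varepsilon}{d\ell}=-(1-\varepsilon)(1-2\varepsilon).$$
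Differentiating (2) gives
$$2\sqrt{\varepsilon(1+a-\varepsilon)}\,\frac{d(\theta+\omega)}{d\ell}=\frac{\sqrt{\varepsilon a(1+a-\varepsilon)}+\varepsilon a}{1+a}-(1-\varepsilon)(1-2\varepsilon).$$
For $\varepsilon\le0.16$, the first term on the right is at most $\sqrt\varepsilon+\varepsilon\le0.56$. The subtracted term is at least $0.5712$. Thus $\theta+\omega$ is largest at $k=0$. ∎

## 9 Proof of Theorem 2

We first show that the individual margins cannot be predicted well enough to matter.

**Lemma S.4.** *Assume (1), and let $\beta$ be uniform. Then $\mathbb E\big\|\mathbb E[\tilde t\mid z_1,\dots,z_n]\big\|=o(\Delta\sqrt n)$.*

*Proof.* The left side is $O(\sqrt n)$. By passing to subsequences, we may therefore assume that $\Delta$ is bounded.

Condition on $\mathcal G=(z_i,t_i)_{i\ge2}$. This determines the projection $\beta_\parallel$ of $\beta$ onto the span of $z_2,\dots,z_n$. Lemma S.1 gives $\|\beta_\parallel\|^2=O(n/p)$ with probability tending to one. By rotation invariance, the rest of $\beta$ has a uniform direction in the orthogonal complement.

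For fixed $z$, let $f(t\mid z,\mathcal G)$ be the conditional density of $\langle z,\beta\rangle$. Let $\pi$ be the density of $t_1$, and $\varphi$ the standard normal density. Given $\beta$, the vector $z_1$ has density $(\pi/\varphi)(\langle z,\beta\rangle)$ relative to $\mathcal N(0,I)$. Hence, given $\mathcal G$, the pair $(z_1,t_1)$ has density $f(t\mid z,\mathcal G)/\varphi(t)$ relative to $\mathcal N(0,I)\otimes\pi$.

Under this product law, $\langle z,\beta_\parallel\rangle\to0$ and $\|z_\perp\|^2/(p-n+1)\to1$ in probability. The density of a rescaled coordinate of a uniform unit vector converges to $\varphi$ locally uniformly. Thus $f/\varphi\to1$ in probability, and the total variation distance $\mathbb E(1-f/\varphi)_+$ tends to zero.

So $t_1$ is asymptotically independent of $(z_1,\dots,z_n)$ in total variation. Its fourth moment is bounded, whence $\mathbb E(\mathbb E[\tilde t_1\mid z_1,\dots,z_n])^2\to0$. Summing over the coordinates proves the lemma. ∎

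*Proof of Theorem 2.* **The adversary.** Let $q=\min\{1,\sqrt{a(1+a-\varepsilon)/\varepsilon}\}$, so that $q\sqrt\varepsilon=O(\sqrt a)$. If $n_1=0$, take $q=0$ and omit all terms involving $\mathcal O$. Define a joint law as follows.

1. Draw a uniform unit vector $\beta'$, and draw $N$ authentic samples $Z=(z_i)$ from it.
2. Independently choose a uniform $n$-subset $\mathcal I$, with complement $\mathcal O$. Let $P$ project onto the span of $Z_{\mathcal I}$. Let $e$ be the unit vector along $(I-P)s(\mathcal O)$.
3. Using fresh randomness, draw $\beta^\circ$ from the posterior of the parameter given $Z_{\mathcal I}$ alone.
4. With probability $q$, set $\beta=P\beta^\circ-\|(I-P)\beta^\circ\|\,e$. Otherwise set $\beta=\beta^\circ$.

Given $(\mathcal I,Z_{\mathcal I})$, the variables $Z_{\mathcal O}$ and $\beta^\circ$ are independent. Both laws are invariant under the orthogonal maps that fix the span of $Z_{\mathcal I}$ pointwise. Thus $e$ is uniform on the unit sphere of the complement. So is the direction of $(I-P)\beta^\circ$, independently of $P\beta^\circ$. Consequently $\beta$ and $\beta^\circ$ have the same conditional law.

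It follows that $(\beta,Z_{\mathcal I})$ consists of a uniform parameter and $n$ authentic samples from it. The adversary draws the positions and the outliers from their conditional law given this pair. It gives the outliers independent uniform labels $y_i$ and sets $x_i=y_iz_i$. The learner sees $Z$ and uninformative signs, so
$$\mathbb E\langle\hat\beta,\beta\rangle\le\mathbb E\big\|\mathbb E[\beta\mid Z]\big\|. \tag{S.4}$$

**Conditioning on $\mathcal I$.** Define $H$ with $\hat\Delta=\Delta$, and put $b=a/(1+a)$. Note that $\rho\to0$, $\rho=O(\sqrt a)$ and $\sqrt{(\log p)/p}=o(\sqrt a)$. We work on the event $\|H\|\le\rho$. Further events of probability $O(1/p)$ can be ignored, since $\beta$ and its approximation below have bounded norm.

Let $U$ have rows $u_i$, $i\in\mathcal I$, and put $G=UU^\top$. Then
$$\|U\|=O(1),\qquad \|G^{-1}-I\|=O(a+\rho),\qquad \Big\|G^{-1}\mathbf 1-\frac{\mathbf 1}{1+a}\Big\|=O(\rho\sqrt n).$$
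With $t_i=\langle z_i,\beta^\circ\rangle$, we have $P\beta^\circ=U^\top G^{-1}(\sqrt\gamma\,\mathbf 1+\tilde t/\sqrt p)$. Lemma S.4 gives, with the error measured in expected norm,
$$\mathbb E[\beta^\circ\mid Z,\mathcal I]=\mathbb E[P\beta^\circ\mid Z,\mathcal I]=\frac{\sqrt\gamma}{1+a}s(\mathcal I)+o(\sqrt a). \tag{S.5}$$
Since $\|\tilde t\|/\sqrt p=O(\rho)$, the same expression for $P\beta^\circ$ gives
$$\|(I-P)\beta^\circ\|^2=\frac1{1+a}+o(\sqrt a). \tag{S.6}$$
This also holds for $\beta'$, which has the same joint law with $Z_{\mathcal I}$.

Next, $Us(\mathcal O)=\gamma n_1\mathbf 1+H_{\mathcal I\mathcal O}\mathbf 1$. Therefore
$$(I-P)s(\mathcal O)=s(\mathcal O)-\lambda b\,s(\mathcal I)-U^\top H_{\mathcal I\mathcal O}\mathbf 1+o(\sqrt{an_1}). \tag{S.7}$$
Indeed, the error has norm $O(\rho(a+\rho)\sqrt{n_1})$.

To find the length of this vector, write $s(\mathcal O)=\sqrt{n_1/p}\,(g+T\beta')$. Here $g\sim\mathcal N(0,I)$ is independent of $(\beta',Z_{\mathcal I})$, and $T=\sqrt{n_1}\Delta+O(\sqrt{\log p})$ with probability $1-O(1/p)$. Gaussian concentration and (S.6) give
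$$\frac{\|(I-P)s(\mathcal O)\|^2}{n_1}=\frac{p-n}{p}+\frac{\gamma n_1}{1+a}+o(\sqrt a)=\frac{1+\gamma N}{1+a}+o(\sqrt a). \tag{S.8}$$
Combining (S.5)–(S.8),
$$\mathbb E[\beta\mid Z,\mathcal I]=\frac{\sqrt\gamma\,s(\mathcal I)}{1+a}-q\,\frac{s(\mathcal O)-\lambda b\,s(\mathcal I)-U^\top H_{\mathcal I\mathcal O}\mathbf 1}{\sqrt{n_1(1+\gamma N)}}+o(\sqrt a).$$

**Averaging over $\mathcal I$.** Let $s=\sum_{i\le N}u_i$. Given $Z$, the means of $s(\mathcal I)$ and $s(\mathcal O)$ are $(1-\varepsilon)s$ and $\varepsilon s$. The mean of $U^\top H_{\mathcal I\mathcal O}\mathbf 1$ is
$$\frac{nn_1}{N(N-1)}\sum_{i\ne j}H_{ij}u_i,$$
which has norm $O(\varepsilon\rho\sqrt N)$. Its contribution is $O(q\rho\sqrt\varepsilon)=o(\sqrt a)$.

Using $\varepsilon-\lambda b(1-\varepsilon)=\varepsilon/(1+a)$ and $\gamma N=a/(1-\varepsilon)$, we conclude that
$$\mathbb E[\beta\mid Z]=\frac{\sqrt{a(1+a-\varepsilon)}-q\sqrt\varepsilon}{1+a}\cdot\frac{s}{\sqrt{N(1+\gamma N)}}+o(\sqrt a).$$
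The first factor is $R(a,\varepsilon)_+$, and the second has norm $1+O(\rho)$. Substitution into (S.4) completes the proof. ∎

## 10 Proof of Theorem 3

A nonlinear classifier can use more than the posterior mean of the parameter. To defeat it, we make the distribution of the test point, given the data, nearly the same for both labels.

**Lemma S.5.** *Let $0<a_1<\varepsilon<1/2$. There are a probability measure $\nu$ on $\mathbb R$ and constants $c,C>0$ such that*
$$\nu(\{1\})>1-\varepsilon,\qquad \int h^2\,d\nu<\frac{1-\varepsilon}{a_1}.$$
*Moreover, for independent $h\sim\nu$ and $g\sim\mathcal N(0,1)$, and every $\sigma\ge1$,*
$$d_{\rm TV}\big(h+\sigma g,\,-(h+\sigma g)\big)\le Ce^{-c\sigma^2}.$$

*Proof.* Choose $\varepsilon_1<\varepsilon$ with $(1-\varepsilon_1)/\varepsilon_1<(1-\varepsilon)/a_1$. Set
$$\nu_0=(1-\varepsilon_1)\delta_1+\varepsilon_1\delta_{-(1-\varepsilon_1)/\varepsilon_1}.$$
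It has mean zero and second moment $(1-\varepsilon_1)/\varepsilon_1$. Write $\nu_0^-$ for its reflection. The moments of orders 0, 1 and 2 of $\nu_0^--\nu_0$ vanish.

Let $K$ be a real even Schwartz function whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $w\in(0,1]$, put $K_w(x)=wK(wx)$ and $f=(\nu_0^--\nu_0)*K_w$. The function $f$ is odd. Taylor's theorem gives $|f(x)|\le Cw^4(1+w|x|)^{-4}$, so $\int(1+x^2)|f|=O(w)$.

Let $\nu$ be $\nu_0+f_+\,dx$, normalized to have mass one. For a small fixed $w$, the first two claims hold. Since $f$ is odd, $\nu-\nu^-$ is proportional to $\nu_0-\nu_0^-+f$. Its Fourier transform therefore vanishes on $[-w,w]$, and $(\nu-\nu^-)*K_{w/2}=0$.

With $\varphi_\sigma$ the density of $\sigma g$, it follows that
$$\|(\nu-\nu^-)*\varphi_\sigma\|_1\le2\|\psi\|_1,\qquad \psi=\varphi_\sigma-\varphi_\sigma*K_{w/2}.$$
The transform $\hat\psi(r)=e^{-\sigma^2r^2/2}(1-\hat K(2r/w))$ vanishes for $|r|\le w/2$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le Ce^{-c\sigma^2}$. ∎

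*Proof of Theorem 3(i).* In this proof $\gamma=\hat\Delta^2/p$. Give $\mu=\Delta\beta$ the prior $\mathcal N(0,\gamma I)$. The variance of $\|\mu\|^2$ is $2\hat\Delta^4/p\to0$, so $|\Delta^2-\hat\Delta^2|\le1$ with probability tending to one. It is thus enough to bound the risk averaged over this prior.

**The adversary.** Fix $a_1\in(a_0,\varepsilon)$, and draw $h\in\mathbb R^N$ with independent entries from the measure of Lemma S.5. Let $\mathcal E$ be the event that at least $n$ entries equal 1 and that $\gamma\|h\|^2\le1$. By the law of large numbers, $\mathbb P(\mathcal E)\to1$. Condition on $\mathcal E$, and let $\mathcal I$ be the first $n$ indices with $h_i=1$.

Put $\Gamma=I_N+\gamma\mathbf 1\mathbf 1^\top$. Independently of $h$, let $Z\in\mathbb R^{N\times p}$ have independent $\mathcal N(0,\Gamma)$ columns, and call its rows $z_i$. With an independent $g'\sim\mathcal N(0,I_p)$, set
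$$M=\gamma Z^\top\Gamma^{-1},\qquad v=\gamma-\gamma^2h^\top\Gamma^{-1}h\in[0,\gamma],\qquad \mu=Mh+\sqrt v\,g'.$$
Given $h$, the pairs $(\mu_j,Z_{\cdot j})$ are independent centered Gaussian vectors, with
$$\operatorname{Var}\mu_j=\gamma,\qquad \operatorname{Cov}(Z_{ij},\mu_j)=\gamma h_i.$$
Hence $\mu$ has the stated prior. Moreover, the vectors $z_i-\mu$, $i\in\mathcal I$, are independent standard Gaussians, independent of $\mu$.

An adaptive adversary can therefore realize this law. It draws $h$, places the authentic samples at $\mathcal I$, and draws the remaining rows from their conditional law given $(\mu,Z_{\mathcal I},h)$. Their labels are independent uniform signs.

**The test point.** A test sample is $x=yz$, where $z=\mu+g$ and $g\sim\mathcal N(0,I_p)$. Every rule has expected risk at least
$$\tfrac12-\tfrac12\,d_{\rm TV}\big((Z,z),(Z,-z)\big).$$
Given $(Z,h)$, we have $z\sim\mathcal N(Mh,(1+v)I)$. Replacing $1+v$ by 1 costs at most $p\gamma^2/4=o(1)$ in Kullback–Leibler divergence. We may then drop the conditioning on $\mathcal E$, at a cost $o(1)$ in total variation.

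Since $\hat\Delta\ge1$ and $a_0<\varepsilon<1/2$, eventually $N\le p$. The matrix $\Gamma^{-1/2}Z$ is standard Gaussian, so $\|M\|\le3\gamma\sqrt p$ with probability tending to one. Put $\sigma=1/(3\gamma\sqrt p)$. Then $\sigma^2=p/(9\hat\Delta^4)$, and $\sigma^2/\log p\to\infty$.

For every such $Z$, the vector $z$ has the law of
$$M(h+\sigma g_1)+(I-\sigma^2MM^\top)^{1/2}g_2,$$
with independent standard Gaussian vectors $g_1\in\mathbb R^N$ and $g_2\in\mathbb R^p$. The last term is symmetric. Applying Lemma S.5 to each coordinate of $h+\sigma g_1$ gives
$$d_{\rm TV}(z,-z\mid Z)\le CNe^{-c\sigma^2}\to0.\qquad∎$$

*Proof of Theorem 3(ii).* Condition (1) holds, and $a\to a_0$. Put $r=(n_1-k)/n\in[0,\lambda]$ and $D=1-\lambda$. The term indexed by $k$ in Theorem 1 is positive exactly when
$$a>\frac{r}{(D+r)(D+2r)}.$$
The right side increases up to $r=D/\sqrt2$, where it equals $(3-2\sqrt2)/D$, and then decreases. At $r=\lambda$ it equals $\varepsilon$. Also, $\lambda\le D/\sqrt2$ exactly when $\varepsilon\le1-1/\sqrt2$. Its maximum on $[0,\lambda]$ is therefore $a^*(\varepsilon)$.

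For $a_0>a^*(\varepsilon)$, Theorem 1 and compactness give $\langle\hat\beta,\beta\rangle\ge c>0$ with probability tending to one. The risk is then at most $\Phi(-c\Delta)\to0$. ∎

## 11 Proof of Theorem 4

*Proof.* Constants may depend on $\varepsilon$. The two bounds on $n$ force $\Delta^2\ge C$, so we may assume $N\le p$. They also give $a\le1$ and $\tau=O(\sqrt{n/p})$. Lemma S.3, with $\xi=(1-2\varepsilon)/6$, gives $n'\ge(1-2\varepsilon)N/2$.

Let $S_I$ and $S_O$ be the sums of the $z_i$ over $\mathcal I'$ and $\mathcal O'$. By (S.1),
$$\|S_O\|\le C\sqrt{np},\qquad \|S_I+S_O\|\le C\sqrt{np},\qquad \langle S_I,S_O\rangle\ge-Cn\sqrt{np}. \tag{S.9}$$

Write $z_i=\Delta\beta+e_i$ for the authentic samples. The span of all the outliers has dimension at most $n$ and is independent of the $e_i$. The matrix of projections of the $e_i$ onto this span therefore has norm at most $C\sqrt n$, with probability at least $1-2e^{-n}$. On this event, whichever samples are retained,
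$$\Big|\Big\langle\sum_{i\in\mathcal I'}e_i,S_O\Big\rangle\Big|\le Cn\|S_O\|\le Cn\sqrt{np}.$$
Together with (S.9), this yields $n'\Delta\langle\beta,S_O\rangle\ge-Cn\sqrt{np}$.

Lemma S.1 gives $\langle\beta,S_I\rangle\ge n'\Delta-Cn$, and $n\le\sqrt{np}/\Delta$ because $a\le1$. Hence
$$\langle\beta,S_I+S_O\rangle\ge cn\Delta-C\sqrt{np}/\Delta.$$
This is at least $cn\Delta/2$ once $n\Delta^4/p$ exceeds a large constant. Dividing by the norm bound in (S.9) gives $\langle\hat\beta,\beta\rangle\ge c'\Delta\sqrt{n/p}$, and the risk bound follows. ∎

## 12 Proof of Theorem 5

*Proof of (i).* Give $\mu$ the prior $\mathcal N(0,I)$, and put $b=n/(n+1)$. Bars denote sample means. Given the authentic samples,
$$\mu-b\bar z_{\mathcal I}\sim\mathcal N\big(0,\tfrac bnI\big).$$
The mean of $n_1$ further honest samples would have the conditional law $\mathcal N\big(b\bar z_{\mathcal I},(b/n+1/n_1)I\big)$. The adversary sets
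$$\bar z_{\mathcal O}=b\bar z_{\mathcal I}-\sqrt{1+\frac1{\lambda b}}\,(\mu-b\bar z_{\mathcal I}), \tag{S.10}$$
which has exactly that law. It surrounds this mean with the centered residuals of $n_1$ fresh standard Gaussian vectors, and shuffles the data uniformly. The pooled data $Z$ have the law of $N$ honest samples. By exchangeability, $\mathcal I$ is uniform given $Z$.

Let $D=\bar z_{\mathcal I}-\bar z$, where $\bar z$ is the pooled mean. Since $\bar z_{\mathcal O}=\bar z-D/\lambda$, solving (S.10) gives
$$\mu=\kappa_0\bar z+\kappa D,\qquad \kappa=b+\sqrt{b(b+1/\lambda)}\to1+\varepsilon^{-1/2},$$
for a deterministic $\kappa_0$. If $w$ is a unit vector along $\hat\mu-\kappa_0\bar z$, then
$$\|\hat\mu-\mu\|^2\ge\kappa^2\big(\|D\|^2-\langle D,w\rangle^2\big).$$

We have $D\sim\mathcal N(0,(1/n-1/N)I)$, so $\|D\|^2=(1+o(1))\varepsilon p/n$ in probability. The variance formula for sampling without replacement gives
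$$\mathbb E[DD^\top\mid Z]=\frac{1/n-1/N}{N-1}\sum_{i\le N}(z_i-\bar z)(z_i-\bar z)^\top.$$
The sum has expected norm $O(N+p)$, so $\mathbb E\langle D,w\rangle^2=o(p/n)$. Since $\kappa^2\varepsilon\to(1+\sqrt\varepsilon)^2$, the claim holds under the prior, and hence for some $\mu$. ∎

*Proof of (ii).* The matrix $\Pi H_A\Pi$ is unchanged by translating the data, so assume $\mu=0$. The proof of Lemma S.1 applies with $\Delta=0$.

Use primes for the current retained sets. Apply Lemma S.2, with $\xi=1/50$, to the zero-sum vectors supported on $\mathcal I'$. The eigenvector $v$ has zero sum, so
$$\|v_{\mathcal I'}\|^2\le0.52+\frac1{n'}\Big(\sum_{i\in\mathcal O'}v_i\Big)^2\le0.52+\frac{n_1'}{n'}\|v_{\mathcal O'}\|^2.$$
As long as $n_1'/n'\le1/5$, each step therefore deletes an outlier with probability at least $2/5$.

Let $k$ count the deleted outliers. Then $n-n'-3k/2$, stopped when $n_1'/n'$ first exceeds $1/5$, is a supermartingale with bounded increments. By the maximal Azuma inequality, it stays below $n^{2/3}$ with probability tending to one. On this event $n_1'/n'\le1/9+o(1)$ throughout, so the stopping never occurs. At termination, $n'\ge n-3k/2-o(n)$.

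Lemma S.1 gives $\|\bar z_{\mathcal I'}\|^2\le(1+\rho)p/n'$. The coefficient vector of $\hat\mu-\bar z_{\mathcal I'}$ has zero sum and squared norm $\varepsilon'/n'$. The stopping rule thus gives $\|\hat\mu-\bar z_{\mathcal I'}\|^2\le(1+\tau)p\varepsilon'/n'$. Consequently
$$\|\hat\mu\|\le(1+o(1))(1+\sqrt{\varepsilon'})\sqrt{p/n'}.$$

This bound decreases in $n'$ for fixed $n_1'$. It remains to maximize it along $n'=n-3k/2$, $n_1'=n_1-k$. With $\ell=-\log n'$, we have $d\varepsilon'/d\ell=-(1-\varepsilon')(2-5\varepsilon')/3$. Therefore
$$2\frac{d}{d\ell}\log\frac{1+\sqrt{\varepsilon'}}{\sqrt{n'}}=1-\frac{(1-\varepsilon')(2-5\varepsilon')}{3(\sqrt{\varepsilon'}+\varepsilon')}.$$
This is negative for $\varepsilon'\le0.1+o(1)$, since $0.45>\sqrt{0.1}+0.1$. The maximum is at $k=0$. ∎
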